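# Approximate-Rank Bounds Lift to Machines, but Only at High Precision

Claude

*Autonomous unpublished manuscript*

## Abstract

Lin and Myrisiotis lift circuit lower bounds for exact transformer evaluation and matrix multiplication to real machines that branch, and conjecture that the exponent $\omega$ persists at inverse-polynomial error. If $\omega>2$, the conjecture fails: classical packing of many numbers into one register multiplies $N\times N$ matrices to $p\ge\log N$ bits in time $O(N^2p)$. We prove a lifting theorem for approximate computation that limits such savings. Suppose a machine with arithmetic and comparisons approximates a bilinear map $\mathbb R^n\times\mathbb R^n\to\mathbb R^n$ on the unit cube to $p$ bits, using $t$ nonscalar operations and comparisons, where $p$ exceeds a constant multiple of $\log(t+n)$. Then a tensor of rank at most $2t$ approximates the map to $p/5$ bits on subspaces of codimension $O((t+\log^2n)/p)$. Bit-reading, $\exp$ and $\ln$ are allowed at a price in the codimension.

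We draw three consequences. For matrix multiplication to $N^\gamma$ bits, the least $t$ has exponent exactly $\min\{2+\gamma,\omega_\gamma\}$, where $\omega_\gamma$ is the exponent of approximate tensor rank at that precision. For almost all bilinear maps with coefficients $\pm1$, the least $t$ is $\Theta(\min\{np,n^2\})$. Finally, the transformer lower bound survives doubly exponentially small error. We do not determine whether $\omega_\gamma=\omega$.

## 1 Introduction

Exact evaluation of a transformer is as costly as the matrix products inside it. For $L$ layers, $H$ heads per layer, and embedding dimension linear in the sequence length $N$, Saha et al. (2026) prove a lower bound of $LH\cdot N^{\omega-o(1)}$ for circuits over $\{+,-,\times,/,\exp,\ln\}$, provided that the matrix-multiplication exponent $\omega$ exceeds two. Lin & Myrisiotis (2026) extend it to machines that compare real values and read their bits. They find an open set on which the machine runs a single circuit, and they differentiate that circuit.

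This argument needs exactness. A machine that rounds its inputs has constant output on each such open set, and its derivatives reveal nothing. Lin & Myrisiotis (2026, Section 1.5) ask what happens to their bounds under approximation. They conjecture that matrix multiplication keeps the exponent $\omega$ once the error is a small enough inverse polynomial.

Rounding is in fact a useful strategy in their model. Rounded numbers can be packed into a register and processed together, so that $p$ bits of every entry of a product take time $O(N^2p)$. This old device refutes the conjecture if $\omega>2$. It leaves the question of whether a machine can do still better. Our main theorem shows, for machines with arithmetic and comparisons, that any further saving beyond logarithmic factors yields a low-rank tensor close to matrix multiplication.

### 1.1 Our Results

**The Model.** We use the machines of Lin & Myrisiotis (2026) and allow them an error.

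**Definition 1.1** (Approximation and cost, informal; Definition 3.1). A machine *$p$-approximates* a map if every output has error at most $2^{-p}$ on inputs with entries in $[-1,1]$. Its *cost* counts nonscalar operations, comparisons and bit-reads. A *plain* machine uses no $\exp$, $\ln$ or bit-reading.

Cost is at most time. We compare it with the *approximate rank* $R_p(f)$, the least rank of a real tensor whose coefficients are within $2^{-p}$ of those of $f$. For the $N\times N$ matrix product we write $R_p(N)$. In this subsection, $p$ is at least a sufficiently large constant times the logarithm of the dimension.

**The Theorem.**

**Theorem 1.2** (Approximate lifting, informal; Theorem 3.4). *If a plain machine of cost $t\le n^2$ $p$-approximates a bilinear map $f:\mathbb R^n\times\mathbb R^n\to\mathbb R^n$, then some tensor of rank at most $2t$ is within $2^{-p/5}$ of $f$ on three subspaces of codimension $O((t+\log^2n)/p)$.*

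Thus a machine pays about $p$ operations for each dimension in which it escapes the rank bound. Its constants and intermediate values may be arbitrarily large. The full statement covers all machines of the model, including those that succeed on only an exponentially small fraction of inputs.

**Consequences.**

**Corollary 1.3** (Matrix multiplication, informal; Corollary 4.3). *The least cost of a plain machine that $p$-approximates the $N\times N$ product lies between*
$$\Omega\Big(\min\Big\{\frac{N^2p}{\log^2N},\ \frac{R_{p/6}(N)}{\log^3N}\Big\}\Big)\quad\text{and}\quad O\big(\min\{N^2p,\ R_{2p}(N)\}\big).$$
*For $p=N^\gamma$ with fixed $\gamma>0$, its exponent is $\min\{2+\gamma,\omega_\gamma\}$, where $\omega_\gamma$ is the exponent of $R_{N^\gamma}(N)$.*

Up to polylogarithmic factors, and with $p/7$ for $p/6$, the lower bound also holds for the time of machines with $\exp$, $\ln$ and $O(\log N)$-bit reads. This extension needs $p$ to be polynomial in $N$. It also needs all values, and the reciprocals of divisors and logarithm arguments, to stay below $2^{\mathrm{poly}(N)}$ (Corollary 4.4).

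The approximate rank of matrix multiplication is unknown. For random tensors it is quadratic, and the whole tradeoff is determined up to constants.

**Corollary 1.4** (Random maps, informal; Corollary 4.5). *For almost every bilinear map with coefficients $\pm1$, the least cost of a plain machine that $p$-approximates it is $\Theta(\min\{np,n^2\})$.*

In particular, the term $t/p$ in Theorem 1.2 cannot be improved by more than a constant factor.

**Corollary 1.5** (Transformer evaluation, informal; Corollary 4.6). *The output entries that make the transformer of Saha et al. (2026) hard can be $p$-approximated in time $O(LH\cdot N^2p)$. With polynomial word size, every machine of the full model needs time $\Omega(LH\cdot N^\omega)-O(LH\cdot N^2)$ to $p$-approximate them once $p\ge2^{\mathrm{poly}(LHN)}$.*

### 1.2 Our Techniques

We select an execution trace by the measure of the inputs that follow it. On this set the trace is a smooth map $g$, and the error $e=g-f$ is small. The second derivative of $g$ at any point is a tensor of rank at most $2t$. It would suffice to find a point where the second derivative of $e$ is small. Rounding shows that such a point need not exist.

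We show instead that $e$ is steep in few directions. If $r$ of its coordinates stay below $2^{-p}$ while their Jacobian determinant is large, they take some value $2^{\Omega(pr)}$ times. Bézout's theorem allows only about $2^t$ times. So the Jacobian of $e$ is a matrix of rank $O(t/p)$ plus a small Schur complement.

The main step is to apply the same argument to the Schur complement. We have no circuit of size $O(t)$ for all its entries, and their degrees in the inputs can be exponential. However, each entry is a ratio of polynomials of degree $O(t+n)$ in the inputs *and the gate values*. The second count therefore pays the factor $2^t$ only once. This bounds the second derivative of $e$ on large subspaces. For matrix multiplication, random orthogonal symmetries restore the missing directions without much increase in the error.

### 1.3 Other Related Work

The closest result is the exact lifting theorem of Lin & Myrisiotis (2026). Chen (2026) obtains border-rank decompositions from deterministic trees that verify a bilinear map exactly. Cucker & Grigoriev (1999) prove lower bounds for algebraic trees approximating piecewise polynomial functions. Liu (2026) relates the accuracy of quantized products to approximate tensor decompositions, for a fixed number of products followed by an affine decoder. Our machines may process their intermediate values adaptively and nonlinearly, and our bounds are uniform in the dimension.

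The upper bounds use standard ideas. Packing is also called Kronecker substitution or binary segmentation (Pan, 1984). Lürwer-Brüggemeier & Ziegler (2008) use it with integer division to multiply integer matrices in quadratic time. Chan et al. (2022) discuss the excessive power of unrestricted real machines on integer inputs.

The lower bound borrows several tools. Counting solutions of one equation per gate comes from Strassen (1973a) and Ben-Or (1983); Grigoriev & Vorobjov (1996) treat trees with transcendental gates. Reading a rank decomposition from second-order terms goes back to Strassen (1973b). Yomdin (1983) turns degree bounds into quantitative statements about derivatives. Our choice of a minor follows the maximal-volume principle of Goreinov & Tyrtyshnikov (2001). Cohen & Moshkovitz (2021) use tangent spaces to low-rank matrices to obtain exact slice decompositions, and our last differentiation is an approximate analogue.

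### 1.4 Discussion

For plain machines, Corollary 1.3 says that two strategies suffice up to logarithmic factors in cost and constant factors in the number of bits. One rounds and packs. The other evaluates a nearby bilinear map and never branches. Lower bounds on approximate rank transfer up to the point where packing becomes cheaper.

Packing uses registers with $\Theta(Np)$ significant bits, so it is not an algorithm for floating-point hardware. Also, the upper bound $R_{2p}(N)$ concerns cost only. The lower bounds and the packing bound for matrices hold for time as well.

### 1.5 Open Problems

What remains of the conjecture is a question about tensors: is $\omega_\gamma=\omega$ for every $\gamma>0$? We can prove $R_p(N)\ge N^\omega$ only when $p$ is exponential in a polynomial of $N$.

Our theorem charges $\tau^2$ for $\tau$ uses of $\exp$ and $\ln$, because of Khovanskii's bound. We do not know whether a nearly linear charge is possible without a bound on magnitudes. We also leave open the tradeoff for $LH$ summed heads at intermediate precision.

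### 1.6 Paper Organization

Section 2 introduces approximate rank and the transformer map. Section 3 proves the lifting theorem, and Section 4 derives the corollaries and upper bounds. Appendix A states the results we cite. Appendices B and C contain the remaining proofs.

## 2 Preliminaries

We write $\log$ for the base-two logarithm and $\|\cdot\|$ for the Euclidean or Frobenius norm. The uniform probability measure on the cube $[-1,1]^d$ is $\mu$. The letter $c$ denotes a sufficiently small positive absolute constant, which may differ between statements.

We identify a bilinear map $f:\mathbb R^n\times\mathbb R^n\to\mathbb R^n$ with the trilinear form $\langle z,f(u,v)\rangle$. Its *rank* is the least number of terms needed to write it as a sum of products of real linear forms in $u$, $v$ and $z$. The rank is at most $n^2$.

**Definition 2.1** (Approximate rank). $R_p(f)$ is the least rank of a real trilinear form each of whose coefficients is within $2^{-p}$ of the corresponding coefficient of $f$. For $\gamma>0$, put
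$$\omega_\gamma:=\limsup_{N\to\infty}\frac{\log R_{N^\gamma}(N)}{\log N}\le\omega .$$

The quantity $R_p(N)$ is nondecreasing in $p$ and, by restriction to submatrices, in $N$.

For a matrix $A$ with an invertible submatrix $A_{IJ}$, define the *residual*
$$\operatorname{res}_{IJ}A:=A-A_{*J}A_{IJ}^{-1}A_{I*}.$$
Its $(i,j)$ entry is zero if $i\in I$ or $j\in J$. Otherwise it equals
$$\pm\det A_{I\cup\{i\},J\cup\{j\}}\,/\det A_{IJ}.\tag{1}$$
The empty minor is $1$, and $\operatorname{res}_{\emptyset\emptyset}A=A$.

**Definition 2.2** (The transformer map). The inputs of $\Phi$ are $A_k,B_k,C_k\in\mathbb R^{N\times N}$ and $D_k\in\mathbb R^N$ for $1\le k\le LH$. With $S_{ki}:=\sum_j\exp((A_kB_k^\top+C_k)_{ij})$, its outputs are
$$Y_{i,1}=\sum_k\frac{S_{ki}}{1+S_{ki}},\qquad Y_{i,j+1}=\sum_k\frac{D_k[j]}{1+S_{ki}}\qquad(1\le i,j\le N).$$

These are the output entries used in the lower bounds of Saha et al. (2026) and Lin & Myrisiotis (2026, Section 4.2).

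## 3 The Approximate Lifting Theorem

### 3.1 Machines and Their Traces

**Definition 3.1** (Machines, restatement of Definition 1.1). A *machine* is a numerically-branched Word-RAM algorithm with bit-reading (Lin & Myrisiotis, 2026, Definitions 3.1 and 3.2). It is deterministic and applies $+,-,\times,/,\exp,\ln$ exactly to real cells and constants. Words determine its control flow and addresses, and may select real constants. Real values affect words only through *queries*, which are comparisons or reads by a function whose fibers are countable unions of intervals. Program constants may depend on the target and the precision.

The machine has *$b$-bit queries*, for $b\ge1$, if every query has at most $2^b$ outcomes. It is *plain* if all its queries are comparisons and it never uses $\exp$ or $\ln$. The *cost* of a run is its number of queries, exponentials, logarithms, multiplications and divisions, omitting multiplications and divisions by program constants.

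The machine *$p$-approximates $f$ on $X$* if, for every input in $X$, it halts with every output within $2^{-p}$ of the corresponding coordinate of $f$. Cost and time are maxima over $X$. By default $X$ is the whole cube.

The query outcomes of a run determine its sequence of real operations, which we call its *trace*. The inputs following a given trace form a Borel set. Outcome sequences of halting runs are prefix-free, so there are at most $2^{bt}$ traces of cost at most $t$.

Absorbing the linear steps turns a trace into a *program* on inputs $x\in\mathbb R^d$ with gates $y_1,\dots,y_s$, where $s\le t$. Each gate has one of the forms
$$y_a=\ell\tilde\ell,\qquad y_a=\ell/\tilde\ell,\qquad y_a=\exp\ell,\qquad y_a=\ln\ell,$$
with $\ell,\tilde\ell$ affine in $x,y_1,\dots,y_{a-1}$. The outputs are affine in $(x,y)$. The gate values $y(x)$ are analytic on the open set $\Omega$ where all gates are defined.

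**Definition 3.2** (Degree over a program). A function on an open set $\Omega'\subseteq\Omega$ has *degree at most $\Lambda$* if it equals $P(x,y(x))/Q(x,y(x))$ for polynomials $P,Q$ of degree at most $\Lambda$, with the denominator nowhere zero on $\Omega'$.

The following lemma bounds the number of directions in which a small map of low degree can be steep. We write $\varphi'$ for the Jacobian matrix of $\varphi$.

**Lemma 3.3** (Few steep directions). *Fix a program with $d$ inputs and $s$ gates, at most $\tau$ of them $\exp$ or $\ln$. Let $\Lambda\ge s+d+2$ and $1\le r\le d$ be integers. Let $\varphi$ be a map on $\Omega'$ with at most $d^2$ coordinates, each of degree at most $\Lambda$. Suppose that all coordinates are at most $\eta>0$ in absolute value on a Borel set $X\subseteq\Omega'\cap[-1,1]^d$ with $\mu(X)\ge2^{-\kappa}$, and that*
$$\tfrac r2\log(1/\eta)>\kappa+1+s+\tau^2+(4r+2\tau)\log\Lambda.\tag{2}$$
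*Then there are index sets with $|I|=|J|<r$ and a Borel set $X'\subseteq X$ with $\mu(X')\ge2^{-\kappa-1}\Lambda^{-3r}$ such that, on $X'$, the matrix $\varphi'_{IJ}$ is invertible and all entries of $\operatorname{res}_{IJ}\varphi'$ are at most $\sqrt\eta$ in absolute value.*

The proof is in Appendix B.

### 3.2 The Theorem

**Theorem 3.4** (Approximate lifting, restatement of Theorem 1.2). *Let $f:\mathbb R^n\times\mathbb R^n\to\mathbb R^n$ be bilinear. Suppose a machine with $b$-bit queries $p$-approximates $f$ on a Borel subset of the cube of measure at least $2^{-\kappa}$, with cost at most $t$ and at most $\tau$ uses of $\exp$ and $\ln$ per run. Put*
$$\Lambda:=t+2n+2,\qquad\Gamma:=\kappa+(b+1)t+(\tau+\log\Lambda)^2,$$
*and assume $p\ge56\log\Lambda$. Then there are a trilinear form $G$ of rank at most $2t$ and subspaces $U,V,Z\subseteq\mathbb R^n$, each of codimension at most $8\Gamma/p$, such that*
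$$|G(u,v,z)-\langle z,f(u,v)\rangle|\le2^{-p/5}\|u\|\|v\|\|z\|\qquad(u\in U,\ v\in V,\ z\in Z).$$

*Proof.* Let $r:=\lceil8\Gamma/p\rceil$. If $r>n$, the zero subspaces suffice, so assume $r\le n$.

Some trace is followed on a set $X_0$ of successful inputs with $\mu(X_0)\ge2^{-\kappa-bt}$. Fix its program, which has $d=2n$ inputs, $s\le t$ gates and output map $g$. Put $e:=g-f$. Since $7r\log\Lambda\le pr/8$, $\Gamma\le pr/8$ and $(\log\Lambda)^2>2$, we have
$$pr/4>\kappa+bt+2+s+\tau^2+(7r+2\tau)\log\Lambda.\tag{3}$$

*Step 1. The first derivative.* We have $e(x)=\hat e(x,y(x))$ for a polynomial map $\hat e$ of degree at most two. By (3), Lemma 3.3 applies to $e$ on $X_0$ with $\eta=2^{-p}$. It gives $I,J$ of size less than $r$ and a set $X_1$ with
$$\mu(X_1)\ge2^{-\kappa-bt-1}\Lambda^{-3r}.$$
The matrix $S:=\operatorname{res}_{IJ}e'$ is defined on the open set $\Omega':=\{x\in\Omega:\det e'_{IJ}(x)\ne0\}$, which contains $X_1$. On $X_1$ its entries are at most $2^{-p/2}$ in absolute value.

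*Step 2. The degree of the residual.* Associate with the four types of gate the equations $\Psi_a=0$, where $\Psi_a$ is respectively
$$y_a-\ell\tilde\ell,\qquad y_a\tilde\ell-\ell,\qquad y_a-\exp\ell,\qquad\exp y_a-\ell.\tag{4}$$
On the graph $y=y(x)$, the matrix $\partial_y\Psi$ is triangular with nonzero diagonal. Every first partial derivative of $\Psi_a$ agrees on this graph with an affine function of $(x,y)$. For the last two types, substitute $\exp\ell=y_a$ and $\exp y_a=\ell$ after differentiating.

Implicit differentiation gives $y'=-(\partial_y\Psi)^{-1}\partial_x\Psi$. Hence, for any index sets $I_0,J_0$ of equal size,
$$\det(\partial_y\Psi)\cdot\det e'_{I_0J_0}=\det\begin{pmatrix}\partial_y\Psi&\partial_{x_{J_0}}\Psi\\ \partial_y\hat e_{I_0}&\partial_{x_{J_0}}\hat e_{I_0}\end{pmatrix}.$$
On the graph, all entries on the right are affine in $(x,y)$. By (1), each entry of $S$ is zero or, up to sign, a ratio of two such determinants. Their orders are at most $s+r\le\Lambda$, and the denominator does not vanish on $\Omega'$. So the entries of $S$ have degree at most $\Lambda$ over the same program.

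*Step 3. The second derivative.* Regard $S$ as a map with $2n^2$ coordinates. Apply Lemma 3.3 to it on $X_1$ with $\eta=2^{-p/2}$; condition (2) is exactly (3). We obtain a point $x_*\in\Omega'$ where the Jacobian of $S$ is the sum of a matrix $E$ of rank less than $r$ and a matrix with entries at most $2^{-p/4}$ in absolute value.

On $\Omega'$, write
$$e'=S+PW,\qquad P:=e'_{*J}(e'_{IJ})^{-1},\qquad W:=e'_{I*}.$$
For $u,v\in\mathbb R^n$, put $\bar u:=(u,0)$ and $\bar v:=(0,v)$. Define
$$U:=\{u:W(x_*)\bar u=0\},\qquad V:=\{v:E\bar v=0\},\qquad Z:=\{z:z^\top P(x_*)=0\}.$$
Each has codimension at most $r-1<8\Gamma/p$. Differentiating in the direction $\bar v$ gives
$$\partial_{\bar v}e'=\partial_{\bar v}S+(\partial_{\bar v}P)W+P\,\partial_{\bar v}W.$$
Take $(u,v,z)\in U\times V\times Z$, evaluate at $x_*$, and multiply by $z^\top$ on the left and $\bar u$ on the right. The last two terms vanish. Since $E\bar v=0$, every entry of $\partial_{\bar v}S(x_*)$ is at most $2^{-p/4}\|v\|_1$ in absolute value. Therefore
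$$|\langle z,\partial_{\bar u}\partial_{\bar v}e(x_*)\rangle|\le2^{-p/4}n^{3/2}\|u\|\|v\|\|z\|\le2^{-p/5}\|u\|\|v\|\|z\|.$$

*Step 4. The rank.* Set $G(u,v,z):=\langle z,\partial_{\bar u}\partial_{\bar v}g(x_*)\rangle$. Because $\partial_{\bar u}\partial_{\bar v}f=f(u,v)$, Step 3 is the required error bound.

A gate applies a smooth function to at most two affine forms. By the chain rule, its Hessian at $x_*$ is a linear combination of the Hessians of earlier gates plus one bilinear form of rank at most two. By induction, the Hessians of all outputs lie in the span of $2s$ products of linear forms. Hence $G$ has rank at most $2s\le2t$. □

Taking $\kappa=1$ covers randomized machines with these worst-case bounds and success probability at least $1/2$. Some fixed choice of their random bits succeeds on half of the cube.

## 4 From Subspaces to Matrix Products and Transformers

### 4.1 The Packing Bound

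We first record the classical construction that the lower bounds will match.

**Proposition 4.1** (Packing). *For $N\ge2$ and $p\ge\log N$, a plain machine $p$-approximates the $N\times N$ product in time $O(N^2p)$.*

*Proof.* Doubling, comparing and subtracting reads the binary digits of a bounded real, from the top, in constant time per digit. Use this to round all entries toward zero to multiples of $2^{-h}$, where $h:=\lceil p+\log N\rceil+1$. Each entry of the product moves by at most $2N2^{-h}\le2^{-p}$.

Scale by $2^h$ to obtain integer matrices $A,B$. For $k:=2h+\lceil\log N\rceil+2$, all entries of $AB$ are less than $2^{k-1}$ in absolute value. In $O(N^2)$ operations, compute
$$\beta_j:=\sum_{l=1}^NB_{jl}2^{k(l-1)},\qquad\alpha_i:=\sum_{j=1}^NA_{ij}\beta_j+\sum_{l=1}^N2^{k-1}2^{k(l-1)}.$$
The base-$2^k$ digits of $\alpha_i$ are the numbers $(AB)_{il}+2^{k-1}$. Read the $Nk$ binary digits of each $\alpha_i$, remove the offsets, and rescale. □

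For arbitrary nonzero real matrices, first divide each by its largest absolute entry. Their Frobenius norms are then at least one, so entrywise error $\varepsilon/N$ gives Frobenius error at most $\varepsilon\|A\|\|B\|$. This is the guarantee in the conjecture of Lin & Myrisiotis (2026), and it takes time $O(N^2\log(N/\varepsilon))$. The conjecture is therefore false if $\omega>2$.

### 4.2 Restoring the Missing Directions

Call a trilinear form $G$ *$\eta$-accurate* on subspaces $U_1,U_2,U_3\subseteq\mathbb R^{N\times N}$ if
$$|G(A,B,C)-\langle C,AB\rangle|\le\eta\|A\|\|B\|\|C\|\qquad\text{on }U_1\times U_2\times U_3.$$

**Lemma 4.2** (Restoration). *Let $N\ge2$ and $q:=\lceil33\ln N\rceil$. If a form of rank $\rho$ is $\eta$-accurate on subspaces of codimension at most $N^2/(2q^2)$, then some form of rank at most $q^3\rho$ is $64\eta$-accurate everywhere.*

*Proof.* For orthogonal matrices $O_1,O_2,O_3$, the map
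$$\sigma:(A,B,C)\mapsto(O_1AO_2^\top,\ O_2BO_3^\top,\ O_1CO_3^\top)$$
preserves the three norms and $\langle C,AB\rangle$. If $G$ is $\eta$-accurate on the $U_i$, then $G\circ\sigma^{-1}$ has the same rank and is $\eta$-accurate on their images $\sigma U_i$.

Choose the $O_i$ independently from Haar measure. For a matrix $A$ of norm one, the entries of $O_1AO_2^\top$ have second-moment matrix $N^{-2}\,\mathrm{Id}$. The orthogonal projector onto $\sigma U_1$ therefore has mean $(\dim U_1/N^2)\,\mathrm{Id}\succeq\mathrm{Id}/2$.

Take $q$ independent samples $\sigma_a$, and let $\Pi_a$ project onto $\sigma_aU_1$. By Theorem A.2, the sum $\Sigma:=\sum_a\Pi_a$ satisfies $\Sigma\succeq(q/4)\,\mathrm{Id}$ except with probability at most $N^2\exp(-q/16)<1$. Fix such samples and define
$$\tilde G(A,B,C):=\sum_{a=1}^q(G\circ\sigma_a^{-1})(\Pi_a\Sigma^{-1}A,\ B,\ C).$$
The matrices $\Pi_a\Sigma^{-1}A$ sum to $A$, and each has norm at most $4\|A\|/q$. Thus $\tilde G$ is $4\eta$-accurate on
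$$\mathbb R^{N\times N},\qquad\bigcap_a\sigma_aU_2,\qquad\bigcap_a\sigma_aU_3.$$
The rank and the two remaining codimensions have grown by a factor of at most $q$.

Repeat the construction for the second argument and then the third. A subspace that is already the whole space stays so. The subspace being restored always has codimension at most $N^2/2$, as the argument requires. □

### 4.3 The Tradeoff for Matrix Multiplication

**Corollary 4.3** (restatement of Corollary 1.3). *Let $N\ge1/c$ and $p\ge c^{-1}\log N$.*

*(a) If a machine $p$-approximates the $N\times N$ product with parameters $\kappa,b,t,\tau$ as in Theorem 3.4, then*
$$t\ge\frac{c\,R_{p/6}(N)}{\log^3N}\qquad\text{or}\qquad\kappa+bt+\tau^2\ge\frac{c\,N^2p}{\log^2N}.$$

*(b) The least cost $t(N,p)$ of a plain machine that $p$-approximates the product on the cube satisfies the two bounds displayed in Corollary 1.3. For every fixed $\gamma>0$,*
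$$\limsup_{N\to\infty}\frac{\log t(N,N^\gamma)}{\log N}=\min\{2+\gamma,\omega_\gamma\}.$$

*Proof.* (a) If $t\ge N^3$, the first alternative holds. Otherwise $\log\Lambda=O(\log N)$, and Theorem 3.4 applies with $n=N^2$.

Suppose $8\Gamma/p\le N^2/(2q^2)$. Lemma 4.2 gives a form of rank at most $2tq^3$ whose coefficient errors are at most $64\cdot2^{-p/5}\le2^{-p/6}$. This is the first alternative. In the remaining case,
$$\frac{N^2p}{16q^2}<\Gamma\le2(\kappa+bt+\tau^2)+O(\log^2N),$$
which gives the second.

(b) The lower bound is (a) with $\kappa=\tau=0$ and $b=1$. Proposition 4.1 gives one upper bound. For the other, evaluate a decomposition attaining $R_{2p}(N)$. This takes $R_{2p}(N)$ nonscalar multiplications, and each output has error at most $N^42^{-2p}\le2^{-p}$.

Finally, let $p=N^\gamma$, $N_-:=\lfloor6^{-1/\gamma}N\rfloor$ and $N_+:=\lceil2^{1/\gamma}N\rceil$. Monotonicity gives
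$$R_{N_-^\gamma}(N_-)\le R_{p/6}(N)\le R_{2p}(N)\le R_{N_+^\gamma}(N_+).$$
Both $N_-$ and $N_+$ are $\Theta(N)$, and $N_-$ takes every large integer value. So the two middle terms have exponent $\omega_\gamma$. □

A bound on magnitudes removes the term $\tau^2$.

**Corollary 4.4** (Exponentials and logarithms). *Fix $a\ge1$, and let $N\ge1/c$ and $c^{-1}\log N\le p\le N^a$. Suppose a machine with $b$-bit queries $p$-approximates the $N\times N$ product. Suppose that, on the cube, all its real operands and results have absolute value at most $2^{N^a}$, and all divisors and logarithm arguments have absolute value at least $2^{-N^a}$. Then its time is at least*
$$\min\{N^2p/b,\ R_{p/7}(N)\}\,/\,(\log N)^{O(1)},$$
*where the implied constant may depend on $a$.*

### 4.4 Random Maps and Transformers

**Corollary 4.5** (restatement of Corollary 1.4). *Let $n\ge1/c$, and choose the $n^3$ coefficients of $f:\mathbb R^n\times\mathbb R^n\to\mathbb R^n$ independently and uniformly from $\{\pm1\}$. With probability at least $1-2^{-n^3/2}$, the following holds for all $p\ge c^{-1}\log n$. The approximate rank $R_p(f)$ is $\Theta(n^2)$, and the least cost of a plain machine that $p$-approximates $f$ is $\Theta(\min\{np,n^2\})$.*

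For these maps, the approximate-rank bound holds for plain machines, up to a constant factor, exactly when $p=\Omega(n)$.

The last corollary places no restriction on magnitudes or on the use of $\exp$ and $\ln$.

**Corollary 4.6** (restatement of Corollary 1.5). *Let $N\ge2$ and $n:=LH\cdot N^2$, and let $F$ be the direct sum of $LH$ products of $N\times N$ matrices.*

*(a) For $p\ge\log n$, some machine $p$-approximates $\Phi$ in time $O(np)$.*

*(b) For $p\ge(bn^2+n^4)/c$, every machine with $b$-bit queries that $p$-approximates $\Phi$ takes time at least $c\,R_{p/15}(F)-O(n)$.*

*(c) If in addition $p\ge2^{n^3/c}$, this time is at least $c\,LH\cdot N^\omega-O(LH\cdot N^2)$.*

Appendix C proves Corollaries 4.4–4.6.

## 5 Conclusion

A plain machine that approximates a bilinear map yields an approximate rank decomposition outside a number of directions proportional to its cost per bit of precision. For matrix multiplication, this matches packing up to logarithmic factors and reduces the remaining question to approximate rank. For random bilinear maps, it determines the cost up to constants from logarithmic precision onward.

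## A Imported Results

Theorem 3.4 uses only the first of these results.

**Theorem A.1** (Khovanskii, 1991). *Consider $m$ equations in $m$ real unknowns. Suppose they are polynomials of degrees $d_1,\dots,d_m$ in the unknowns and in $\tau$ exponentials of linear forms. The number of real solutions with nonsingular Jacobian is at most $2^{\tau(\tau-1)/2}(1+\sum_id_i)^\tau\prod_id_i$.*

The case $\tau=0$ is Bézout's inequality. Affine exponents are allowed, since their constant terms only change coefficients.

**Theorem A.2** (Matrix Chernoff bound; Tropp, 2012, Theorem 1.1). *Let $\Sigma$ be a sum of independent random orthogonal projectors on $\mathbb R^m$, and let $\lambda$ be the least eigenvalue of $\mathbb E\Sigma$. Then $\Pr[\lambda_{\min}(\Sigma)\le\lambda/2]\le m\exp(-\lambda/8)$.*

**Theorem A.3** (Warren, 1968). *For $m\ge\nu$, any $m$ real polynomials of degree at most $k$ in $\nu$ variables realize at most $(4\mathrm e km/\nu)^\nu$ sign vectors in $\{\pm1\}^m$.*

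**Theorem A.4** (see Borwein & Borwein, 1988). *The functions $\exp$ on $[-1,1]$ and $\ln$ on $[1,2]$ can be evaluated to error $2^{-P}$ with $(\log P)^{O(1)}$ exact arithmetic operations.*

**Theorem A.5** (Baur & Strassen, 1983, in the form of Lin & Myrisiotis, 2026, Theorem A.1). *If a straight-line computation over $\{+,-,\times,/,\exp,\ln\}$ has $d$ inputs, $T$ operations and one output, then $O(T+d)$ such operations compute its gradient wherever it is defined.*

**Theorem A.6** (Quantifier elimination; Basu et al., 2006, Theorem 14.16). *Suppose a subset of $\mathbb R$ is defined by an existential formula with $\nu$ quantified variables, whose polynomials have bounded degree and bounded integer coefficients. Then it has a quantifier-free definition whose polynomials have integer coefficients of bit length $2^{O(\nu)}$.*

**Theorem A.7** (Schönhage, 1981; see Bürgisser et al., 1997, Chapters 15 and 20). *For $N\ge2$, if the direct sum of $k$ products of $N\times N$ matrices is a limit of tensors of rank at most $\rho$, then $\rho\ge kN^\omega$.*

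## B Proofs for Section 3

*Proof of Lemma 3.3.* We bound the integral of each minor and then select a minor of largest weighted volume.

*Step 1. Counting preimages.* Fix $r$ coordinates $I$ of $\varphi$, fix $r$ input coordinates $J$, and freeze the other inputs. Write $\varphi_i=P_i/Q_i$ as in Definition 3.2. For $\xi\in\mathbb R^I$, consider the system
$$\Psi_a(x,y)=0\quad(1\le a\le s),\qquad P_i(x,y)-\xi_iQ_i(x,y)=0\quad(i\in I)$$
in the $s+r$ unknowns $(y,x_J)$, with $\Psi_a$ as in (4).

Every $x\in\Omega'$ with $\varphi_I(x)=\xi$ gives a solution. Eliminating $y$ by implicit differentiation shows that the Jacobian determinant of the system there is
$$\det(\partial_y\Psi)\cdot\prod_{i\in I}Q_i\cdot\det\varphi'_{IJ}.$$
So the solution is nonsingular whenever $\det\varphi'_{IJ}\ne0$. The first $s$ equations have degree at most two, and the others have degree at most $\Lambda$. Since $1+2s+r\Lambda\le\Lambda^2$, Theorem A.1 bounds the number of such preimages of $\xi$ by
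$$\mathcal N:=2^{s+\tau^2}\Lambda^{r+2\tau}.$$

*Step 2. Integrating minors.* The map $\varphi_I$ sends the slice of $X$ into $[-\eta,\eta]^r$. By the change-of-variables formula with multiplicities, the integral of $|\det\varphi'_{IJ}|$ over the slice is at most $\mathcal N(2\eta)^r$. Normalizing and integrating over the frozen inputs gives
$$\int_X|\det\varphi'_{IJ}|\,d\mu\le\mathcal N\eta^r.$$
The matrix $\varphi'$ has at most $d^3\le\Lambda^3$ entries, and hence at most $\Lambda^{3r}$ minors of order $r$. Apply Markov's inequality to the sum of their absolute values. On a subset of $X$ with at least half its measure, all these minors are bounded by
$$2^{\kappa+1}\Lambda^{3r}\mathcal N\eta^r<\eta^{r/2},$$
where the inequality is (2).

*Step 3. Choosing a minor.* At each point of this subset, choose a pair $(I,J)$ with $|I|=|J|\le r$ that maximizes
$$|\det\varphi'_{IJ}|\,\eta^{-|I|/2},$$
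breaking ties in a fixed order. The empty pair has value one, and every pair of order $r$ has a smaller value. The chosen pair therefore has order less than $r$ and a nonzero determinant.

By maximality, adding a row and a column multiplies the absolute determinant by at most $\sqrt\eta$. Formula (1) now bounds every entry of the residual by $\sqrt\eta$. There are at most $\sum_{j<r}\Lambda^{3j}\le\Lambda^{3r}$ pairs to choose from. One of them is chosen on a Borel set of measure at least $2^{-\kappa-1}\Lambda^{-3r}$. □

## C Proofs for Section 4

*Proof of Corollary 4.4.* Let $T$ be the time. We may assume $T\le N^3$. Choose a trace followed on a set $X$ of measure at least $2^{-bT}$, and delete its queries. Perturbing the arithmetic can now no longer change its sequence of operations.

Put $M:=N^a$. Within distance $2^{-M-1}$ of the operands that occur on $X$, every operation is defined and $2^{O(M)}$-Lipschitz. For $\exp$, this follows from the bound on its result. By induction along the trace, there is $P=p+O(MT)$, with $P\ge M+1$, such that evaluating every $\exp$ and $\ln$ to absolute error $2^{-P}$ moves the outputs on $X$ by at most $2^{-p}$.

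A plain machine performs each such evaluation at cost $(\log P)^{O(1)}$, by Theorem A.4. For $\ln v$, binary search for the binary exponent of $v$ reduces the argument to $[1,2]$ with $O(\log M)$ comparisons. For $\exp v$, return zero if $v<-P$. Otherwise $|v|\le P$; evaluate $\exp(v/2^k)$ to $O(P)$ bits with $k=\lceil\log P\rceil$, and square $k$ times.

We obtain a plain machine of cost $T(\log N)^{O(1)}$ that $(p-1)$-approximates the product on $X$. Apply Corollary 4.3(a) to it with $\kappa=bT$, one-bit queries and $\tau=0$, and use $(p-1)/6\ge p/7$. □

*Proof of Corollary 4.5.* Forming all products $u_iv_j$ computes $f$ exactly at cost $n^2$. For the bound $O(np)$, round and scale the inputs to integers with $O(p)$ bits, as in Proposition 4.1. For a suitable $k=O(p)$, the number $\sum_l2^{k(l-1)}f_l(u,v)$ holds all outputs as signed digits. It is a single bilinear form, so it takes $n$ nonscalar multiplications. Adding offsets and reading its digits costs $O(np)$.

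For the lower bound, fix a small constant $\delta>0$. Suppose that, for some admissible $p$, a plain machine has cost at most $\delta\min\{np,n^2\}$. Theorem 3.4 gives a form $G$ of rank at most $2\delta n^2$ and subspaces of codimension at most $16\delta n+O(\log n)\le17\delta n$.

Let $\Pi_1,\Pi_2,\Pi_3$ be the orthogonal projectors onto these subspaces, and put $\Delta:=f-G$. The form $\Delta(\Pi_1u,\Pi_2v,\Pi_3z)$ has coefficients of absolute value less than one. Subtracting it from $\Delta$ leaves
$$\Delta_0:=\Delta(u-\Pi_1u,v,z)+\Delta(\Pi_1u,v-\Pi_2v,z)+\Delta(\Pi_1u,\Pi_2v,z-\Pi_3z).$$
Hence the coefficients of $f$ are the signs of those of $G+\Delta_0$.

Each of the three terms of $\Delta_0$ is a sum of at most $17\delta n$ products of a linear form in one argument and a bilinear form in the other two. The $n^3$ coefficients of $G+\Delta_0$ are therefore values of fixed polynomials of degree at most three in
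$$\nu:=\lceil108\delta n^3\rceil\ge6\delta n^3+51\delta n(n+n^2)$$
parameters. These polynomials do not depend on $f$ or $p$. By Theorem A.3 they realize at most $(12\mathrm e n^3/\nu)^\nu$ sign vectors, which is at most $2^{n^3/2}$ for small $\delta$ and large $n$.

There are $2^{n^3}$ choices of $f$, which proves the bound on cost. If $R_p(f)\le2\delta n^2$, then $f$ is among the same sign vectors, with $\Delta_0=0$. This proves the bound on approximate rank. □

*Proof of Corollary 4.6.* (a) Compute each $A_kB_k^\top$ to error $2^{-p}/(LH)$ by Proposition 4.1, and then evaluate the formulas of Definition 2.2 in $O(n)$ operations. Changing the scores by at most $\delta$ changes $\ln S_{ki}$ by at most $\delta$. It therefore changes $S_{ki}/(1+S_{ki})$ and $1/(1+S_{ki})$ by at most $\delta$. Summing over $k$ gives error at most $2^{-p}$.

(b) We use the extraction of Saha et al. (2026), in the form given by Lin & Myrisiotis (2026, Section 4.2). Put $h_1:=\sum_iY_{i,1}$ and $h_2:=\sum_iY_{i,i+1}$. Differentiation gives
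$$\frac{\partial h_1}{\partial C_k[i,j]}=\frac{\exp((A_kB_k^\top+C_k)_{ij})}{(1+S_{ki})^2},\qquad\frac{\partial h_2}{\partial D_k[i]}=\frac1{1+S_{ki}},$$
and so
$$(A_kB_k^\top)_{ij}=\ln\frac{\partial h_1}{\partial C_k[i,j]}-2\ln\frac{\partial h_2}{\partial D_k[i]}-C_k[i,j].\tag{5}$$
On the cube, all scores have absolute value at most $N+1$. Both derivatives are therefore at least $2^{-O(N)}$.

Let $T$ be the time of the machine. Since $F$ has rank at most $n^2$, we may assume $T\le n^2$. Choose a trace followed on a set of measure at least $2^{-bT}$. Summing its outputs gives functions $\tilde h_1,\tilde h_2$ that are within $N2^{-p}$ of $h_1,h_2$ on this set.

Combine the trace with the direct computation of $\Phi$. The resulting program has at most $4n$ inputs and $O(n^2)$ gates, and the two errors have degree one over it. Apply Lemma 3.3 to them with $r=1$ and $\eta=N2^{-p}$. Condition (2) holds because its right side is $O(bn^2+n^4)$. The index sets are empty, so every first partial derivative of the errors is at most $\sqrt N2^{-p/2}$ in absolute value on a set $X'$ of measure at least $2^{-bT-O(\log n)}$.

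By Theorem A.5, the gradients of $\tilde h_1,\tilde h_2$ take $O(T+n)$ operations. Substitute them into (5). On $X'$ the logarithms are defined, and each product entry has error at most $2^{-p/2+O(N)}\le2^{-p/3}$. By Fubini's theorem, we can fix all $C_k,D_k$ so that the corresponding slice of $X'$ has measure at least $\mu(X')$.

This gives a machine of cost $O(T+n)$, with no queries, that $(p/3)$-approximates $F$ on the slice. In Theorem 3.4 it has $\Gamma=O(bn^2+n^4)$, so the codimension bound $24\Gamma/p$ is less than one. All three subspaces are the whole space, and $R_{p/15}(F)=O(T+n)$.

(c) Let $\rho:=R_{p/15}(F)\le n^2$. Consider the set of $\delta\ge0$ for which some tensor of rank at most $\rho$ is coefficientwise within $\delta$ of $F$. It is defined by an existential formula with at most $3n^3$ quantified variables and cubic polynomials with coefficients in $\{0,\pm1\}$.

By Theorem A.6, the infimum of this set is a root of a nonzero integer polynomial with coefficients of bit length $2^{O(n^3)}$. Cauchy's root bound shows that the infimum is zero or at least $2^{-2^{O(n^3)}}$. The set contains $2^{-p/15}$, so for $p\ge2^{n^3/c}$ the infimum is zero. Theorem A.7 gives $\rho\ge LH\cdot N^\omega$, and (b) completes the proof. □
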